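# Universality of Optimal Regions for Binary Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** *The optimal region of a binary search tree (BST) is the set of key weights for which the tree has minimum weighted path length. We prove that these regions can meet in every possible shape: each pointed rational polyhedral cone is linearly isomorphic to an intersection of optimal regions. The trees are computable in polynomial time from inequalities for the cone. The construction also shows that it is P-complete to decide whether a list of BSTs is simultaneously optimal for some positive weight.*

*The same method determines the size of the subdivision. The convex hull of the level vectors of BSTs with $n$ nodes has $2^{\Theta(n\log n)}$ facets, and the number of optimal regions needed to cover a line segment of weights is $n^{\Theta(\log n)}$ in the worst case.*

## 1 Introduction

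Let $T$ be a BST on $n$ keys and let $l_i$ be the level of the $i$th key, the root having level $0$. The *level vector* of $T$ is $\boldsymbol l(T)=(l_1,\dots,l_n)$, and $\mathcal L_n$ denotes the set of all level vectors. For a weight $\boldsymbol w\in\mathbb R_{\ge0}^n$, the *cost* of $T$ is $E(T,\boldsymbol w)=\boldsymbol l(T)\cdot\boldsymbol w$. Knuth [11] finds a tree of minimum cost in $O(n^2)$ time.

Onishi and Hoshi [13] let the weight vary and introduced the *optimal region*

$$R(T)=\{\boldsymbol w\ge \boldsymbol 0\mid E(T,\boldsymbol w)\le E(T',\boldsymbol w)\text{ for all }T'\}.$$

They proved that every region is non-empty and that two trees related by a rotation have adjacent regions. They computed all regions from the polytope $\mathrm{conv}(\mathcal L_n)$ in $2^{O(n^2)}$ time. They also observed that rotations, which are the edges of the associahedron, do not explain all contacts between regions.

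For a non-empty set $\mathcal S$ of trees, we call $R(\mathcal S)=\bigcap_{T\in\mathcal S}R(T)$ a *cell*. It is a common face of the regions involved. We answer three questions about the subdivision.

The first is which shapes a cell can have. The associahedron is a simple polytope, so the corresponding cones for it are all simplicial. A cell is certainly a rational polyhedral cone, and it is *pointed*, that is, it contains no line. Our main result is that, up to linear isomorphism, there is no other restriction. In particular, every rational polytope is projectively equivalent to the set of probability distributions for which certain BSTs are all optimal.

The second question is how large the subdivision is. We show that $\mathrm{conv}(\mathcal L_n)$ has $2^{\Theta(n\log n)}$ facets and can be computed in $2^{O(n\log n)}$ time. The third is how often the optimal tree must change while the weight moves along a line segment. The worst case is $n^{\Theta(\log n)}$.

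Universality theorems are known for traveling salesman polytopes [1] and three-way transportation polytopes [3]. For search trees, the closest work after [13] is that of Sadeh, Kaplan and Zwick [14], who enumerate by computer the facets of $\mathrm{conv}(\mathcal L_n)+\mathbb R^n_{\ge0}$ and related polyhedra for small $n$. Facets with Fibonacci coefficients are known for Huffman trees, where the keys are unordered [12]. To our knowledge, the universality theorem and the two lower bounds are new. The two upper bounds adapt known arguments, which we credit where they are used.

In Section 2, we construct instances in which choosing an optimal BST amounts to placing tokens on a line. In Section 3, we prove the universality theorem and its corollaries. In Section 4, we count facets and relate optimal regions to parametric shortest paths.

## 2 Construction of Token Instances

Our instances have $m=2L$ *main keys*, with weights $p_1,\dots,p_m$. They define gaps $0,\dots,m$, where gap $g$ has $g$ main keys on its left. Gap $2t-1$ is called *site* $t$, for $1\le t\le L$.

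A site either holds a run of further keys, called a *cluster*, or is *bare*. There are no other keys. For the cluster at site $t$, let $q_t$ be its total weight, $r_t$ its largest weight, and $\mathrm{opt}_t$ its minimum cost as a separate instance. All three are zero at a bare site.

### 2.1 Clusters

Let $U$ be a BST on the main keys, and let $\lambda_g$ be the level of its external node at gap $g$. If we attach an optimal tree of each cluster at its site, the cost is

$$\sum_i p_i\,l_i(U)+\sum_t q_t\,\lambda_{2t-1}+\sum_t \mathrm{opt}_t .\tag{1}$$

We show that some optimal tree has this form whenever

$$\min(p_{2t-1},p_{2t})\ge q_t+r_t\quad\text{for all }t.\tag{2}$$

There are finitely many trees, so by continuity we may assume that (2) is strict.

We use the classical description of trees by binary fractions (cf. [7]). An odd multiple $z\in(0,1)$ of $2^{-d-1}$ has *level* $\mathrm{lev}(z)=d$. A *placement* maps the keys increasingly to such points, and its cost is the weighted sum of levels. Every BST gives a placement with the same levels. Conversely, taking the unique key of least level as the root and recursing turns a placement into a BST without increasing any level.

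An interval $(a2^{-d},(a+1)2^{-d})$ with integer $a$ is *dyadic of order $d$*. The cheapest placement of a cluster in it costs $dq+\mathrm{opt}$, where we omit the index $t$.

Take an optimal placement. Let $\alpha<\beta$ be the positions of the two main keys next to some cluster, and suppose that $(\alpha,\beta)$ is not dyadic. Let $\gamma$ be the point of least level in $[\alpha,\beta]$. By symmetry assume $\beta-\gamma\ge\gamma-\alpha$, and define $d$ by

$$2^{-d}\le\beta-\gamma<2^{-d+1}.$$

Since $\beta-\gamma<2^{-\mathrm{lev}(\gamma)-1}$, the integer $k=d-1-\mathrm{lev}(\gamma)$ is positive. The points $\gamma\pm2^{-d}$ have level $d-1$. All other points at a positive distance less than $2^{-d+1}$ from $\gamma$ have level at least $d$.

Move the two main keys to $\gamma$ and $\gamma+2^{-d}$, and place the cluster optimally between them. To bound the old cost of the cluster, let $e\in\{d-1,d\}$. The levels in $(\gamma-2^{-e},\gamma+2^{-e})$ are those of a dyadic interval of order $e-1$, except at $\gamma$. So a placement of the cluster in this interval costs at least

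$$(e-1)q+\mathrm{opt}-\bigl(e-1-\mathrm{lev}(\gamma)\bigr)r .$$

There are three cases.

- If $\alpha=\gamma$, then $\beta>\gamma+2^{-d}$, and the right main key rises by at least one level. The cluster was in a dyadic interval of order $d-1$, so its cost grows by at most $q$.
- If $\alpha<\gamma$ and $\beta=\gamma+2^{-d}$, the left main key rises by at least $k$ levels. Using $e=d$, the cost of the cluster grows by at most $q+kr\le k(q+r)$.
- If $\alpha<\gamma$ and $\beta>\gamma+2^{-d}$, the main keys rise by at least $k+1$ levels in total. Using $e=d-1$, the cost of the cluster grows by at most $2q+(k-1)r\le(k+1)(q+r)$.

In each case the total cost decreases, a contradiction. Hence the neighbors of each cluster bound a dyadic interval, whose order exceeds the levels of both endpoints. Let $U$ be the BST obtained from the placement of the main keys. Since $\lambda_{2t-1}=1+\max(l_{2t-1}(U),l_{2t}(U))$, the value (1) is at most the cost of the placement. This proves the following lemma.

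**Lemma 1** *For nonnegative weights satisfying (2), the optimal cost is the minimum of (1) over all $U$.*

### 2.2 Balanced trees

Call $U$ *balanced* if its levels $\lambda_g$ differ by at most one. Suppose that there are numbers $u,\delta,\bar q$ with

$$|p_i-u|\le\delta,\qquad 0\le q_t\le\bar q,\qquad u-\bar q>\delta m^2.\tag{3}$$

We show that an unbalanced $U$ does not minimize (1). The exchange is of the kind used for alphabetic trees with weights within a factor of two (cf. [10]).

First let all $p_i$ equal $u$. Since $\sum_g\lambda_g=\sum_i l_i(U)+2m$, the value (1) is a constant plus a combination of the $\lambda_g$ with coefficients in $[u,u+\bar q]$.

The gaps of $U$ tile $(0,1)$ by dyadic intervals of orders $\lambda_g$. Let $D$ be the largest order. Intervals of order $D$ come in sibling pairs. Choose such a pair and an interval $I$ of order at most $D-2$ with only intervals of order $D-1$ between them. Replace $I$ by its half farther from the pair, and slide the intermediate intervals toward it by $2^{-D+1}$. Then replace the pair by two intervals of order $D-1$.

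The new intervals are disjoint and dyadic, so they are the leaves of a binary trie. Contracting its unary nodes gives a tree $U'$ whose cost is smaller by at least $2u-(u+\bar q)=u-\bar q$. Restoring the true $p_i$ changes this difference by at most $\delta m^2$.

**Lemma 2** *Under (3), every minimizer of (1) is balanced.*

### 2.3 Tokens

From now on $L+J+1=2^{h-1}$ for integers $h$ and $0<J<L$. Let $\nu(a)$ be the exponent of $2$ in the integer $a$, with $\nu(0)=\infty$, and put $\rho(a)=1+\nu(a)$.

A balanced tree has $2J+1$ gaps of level $h-1$, which we call *wide*. The other gaps have level $h$. If $s$ wide gaps precede main key $i$, this key has position $(i+s)2^{-h}$ and level $h-1-\nu(i+s)$. A wide gap must start at an even multiple of $2^{-h}$. So the balanced trees correspond exactly to the choices of $2J+1$ gaps whose indices are alternately even and odd, beginning with even.

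We call the odd wide gaps *tokens* and the even ones *spacers*. The tokens $0,\dots,J-1$ occupy arbitrary sites $t_0<\dots<t_{J-1}$, which form a *configuration*. There is one spacer before the first token, one between any two consecutive tokens, and one after the last.

Fix a BST for each cluster. A balanced tree with these BSTs attached is a *standard tree*. If (2) and (3) hold and the fixed BSTs are optimal, then some standard tree is optimal by Lemmas 1 and 2.

Let $j$ tokens lie to the left of site $t$, and measure positions in units of $2^{-h}$. If the site is unoccupied, one of its two main keys has position $2(t+j)$ and the other has an odd position. If it is occupied, their positions are $2(t+j)$ and $2(t+j+1)$.

Suppose that $p_{2t-1}=p_{2t}=v_t$ for all $t$. Compared with level $h-1$ for its main keys and level $h$ for its gap, site $t$ saves $v_t\rho(t+j)$. It saves a further $v_t\rho(t+j+1)+q_t$ if it is occupied. Therefore moving token $j$ from site $t-1$ to an unoccupied site $t$ increases the cost by

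$$\Delta_j(t)=(v_{t-1}-v_t)\,\rho(t+j)+q_{t-1}-q_t .\tag{4}$$

Put $D_j(t)=\Delta_j(2)+\dots+\Delta_j(t)$. Every configuration is reached from the leftmost one by such moves, which gives the next lemma.

**Lemma 3** *If $p_{2t-1}=p_{2t}=v_t$ for all $t$, a standard tree costs $E_0+\sum_jD_j(t_j)$, where $E_0$ does not depend on the tokens or the spacers.*

### 2.4 Ties

Two trees *tie* if their costs are equal. We use three kinds of ties to impose equations on the weights. Like Lemma 3, the following statements hold for arbitrary real weights.

**(T1) Spacers.** Let site $t$ be unoccupied. Moving a spacer from gap $2t-2$ to gap $2t$ interchanges the distinct levels of main keys $2t-1$ and $2t$. No other key changes level. So the two trees tie exactly when $p_{2t-1}=p_{2t}$.

**(T2) Uniform clusters.** Let a cluster have $2^a$ or $2^a+1$ keys, where $a\ge2$. A perfect tree on $2^a-1$ nodes, with one or two extra leaves in distinct gaps, is optimal for equal nonnegative weights. Moving an extra leaf to a neighboring vacant gap interchanges the distinct levels of two consecutive keys.

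If there is one extra leaf, move it through all gaps. If there are two, move the first while the second stays in the last gap, and move the second while the first stays in the first gap. Every pair of consecutive keys is interchanged by some move. So these $O(2^a)$ trees all tie exactly when the weights in the cluster are equal.

**(T3) Lifts.** Let site $t$ hold a cluster and be unoccupied, with $j$ tokens on its left and a spacer in gap $2t-2$. Suppose that $t+j$ is odd. Then the site and its two main keys form a subtree: key $2t-1$ is its root, key $2t$ is the right child, and the cluster hangs below key $2t$.

The *lift* makes the root of the cluster the root of this subtree. The two main keys become its children, and the two subtrees of the cluster hang below them. Key $2t-1$ descends one level, the root of the cluster rises two levels, and the rest of the cluster rises one level. If the root of the cluster has weight $r$, the tree and its lift tie exactly when $p_{2t-1}=q_t+r$.

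## 3 Universality of Optimal Regions

In this section we realize a given pointed rational cone as a cell.

Write the cone as $\{\boldsymbol z\mid B\boldsymbol z\ge\boldsymbol 0\}$, where $B$ is an integer matrix with trivial kernel. The map $\boldsymbol z\mapsto B\boldsymbol z$ identifies it with a cone $\{\boldsymbol x\ge\boldsymbol 0\mid H\boldsymbol x=\boldsymbol 0\}$, where $H$ is an integer matrix computable in polynomial time. A variable $x$ can be doubled by two new variables satisfying $x'=x$ and $x''=x+x'$. Using the binary expansions of the entries of $H$, we can thus make all coefficients $0$ or $\pm1$. Finally, we replace each equation by two inequalities. So it suffices to treat

$$C(A)=\{\boldsymbol x\in\mathbb R^d\mid A\boldsymbol x\ge\boldsymbol 0\},\qquad A\in\{-1,0,1\}^{\mu\times d},$$

where the rows $A_1,\dots,A_\mu$ include all unit vectors. We put $A_0=\boldsymbol 0$ and $X=x_1+\dots+x_d$.

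### 3.1 A program for the cone

We first describe $C(A)$ by constraints of a special form, which tokens can enforce.

Let $K=2^\kappa$ be the least power of two with $K\ge32(\mu+1)d$. For $0\le c,k<K$ define

$$M(c,k)=\min\{\nu(c-k),\kappa\}=\sum_{e=1}^{\kappa}[\,c\equiv k \bmod 2^e\,].$$

Each summand is a positive semidefinite matrix, and the last is the identity. Hence all eigenvalues of $M$ are at least $1$.

Choose distinct integers $c_{a,i}\in[0,K)$, for $0\le a\le\mu$ and $1\le i\le d$, with $\nu(c_{a,i}-1)=3+A_{a,i}$. There are at least $K/32$ candidates for each of the values $2,3,4$, so this is possible. We have

$$M(c_{a,i},1)=3+A_{a,i},\qquad M(c_{a,i},3)=M(1,3)=1.$$

Put $\sigma_1=\frac{3\kappa-1}{\kappa^2-1}X$ and $\sigma_3=\frac{\kappa-3}{\kappa^2-1}X$. These numbers are the unique solution of

$$\kappa\sigma_1+\sigma_3=3X,\qquad \sigma_1+\kappa\sigma_3=X.\tag{5}$$

Algorithm 1 lists *instructions*, each with an odd *type* and a nominal *amount*. The places before, between and after the instructions are called *zones*. Some indices $k\in[0,K)$ are *marked* in each zone.

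---

**Algorithm 1** Program for $C(A)$

**Input:** the matrix $A$.
**Output:** a list of instructions (type, nominal amount), and marks.

1. For $i=1,\dots,d$, append $(c_{0,i},x_i)$.
2. Append $(1,-\sigma_1)$ and $(3,-\sigma_3)$. Then mark $1$ and $3$ in the current zone.
3. For $a=1,\dots,\mu$, go through all $i$, taking those with $A_{a,i}\ge A_{a-1,i}$ first. For each $i$, append $(c_{a,i},x_i)$ and $(c_{a-1,i},-x_i)$, and then mark $3$ in the current zone.
4. Append $(1,\sigma_1)$ and $(3,\sigma_3)$. Then, for $i=1,\dots,d$, append $(c_{\mu,i},-x_i)$.
5. Mark $0$ in every zone. Mark every index in the first and the last zone.

---

Every type that occurs does so exactly twice. Let $\boldsymbol y(\boldsymbol x)$ be the vector of nominal amounts.

Now let $\boldsymbol y$ assign arbitrary real amounts to the instructions. In a given zone, let $Y_c$ be the sum of the preceding amounts of type $c$, and define

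$$F_k=\sum_cM(c,k)\,Y_c .$$

Call $\boldsymbol y$ *feasible* if, in every zone, $F_k\ge0$ for all $k$, with equality for the marked $k$. We determine the feasible vectors.

Suppose that $\boldsymbol y$ is feasible. In the last zone $MY=\boldsymbol 0$, so $Y=\boldsymbol 0$. Thus the two amounts of each type are opposite. Let $x_i$ be the first amount of type $c_{0,i}$. By (5), the marks of Step 2 force the amounts $-\sigma_1$ and $-\sigma_3$. The marks of Step 3 force the first amounts of types $c_{a,i}$ and $c_{a-1,i}$ to agree. Hence $\boldsymbol y=\boldsymbol y(\boldsymbol x)$. After round $a$ of Step 3 we have $F_1=A_a\boldsymbol x$, so $\boldsymbol x\in C(A)$.

Conversely, let $\boldsymbol x\in C(A)$ and $\boldsymbol y=\boldsymbol y(\boldsymbol x)$. Then $\boldsymbol x\ge\boldsymbol 0$ and $\sigma_1,\sigma_3\ge0$. All types are odd, so $F_k=0$ for even $k$, and the marked equalities hold. Moreover $Y_c\ge0$ for $c\notin\{1,3\}$. Since $\sigma_1+\sigma_3=4X/(\kappa+1)\le X$, every zone satisfies

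$$0\le\sum_cY_c\le2X.\tag{6}$$

Next we check that $F_1,F_3\ge0$. They increase in Step 1 and decrease to zero in Step 2. In Step 3, the first instruction of a pair cannot decrease them, and $F_3=0$ after each pair. The values of $F_1$ after the pairs of round $a$ first rise from $A_{a-1}\boldsymbol x\ge0$ and then fall to $A_a\boldsymbol x\ge0$. In Step 4, the first two amounts are nonnegative, and afterwards all $Y_c\ge0$.

It remains to treat the other odd $k$. Let $Y(k,e)$ be the sum of $Y_c$ over $c\equiv k \bmod 2^e$, so that $F_k=\sum_{e=1}^\kappa Y(k,e)$. Take $b\in\{1,3\}$ with $b\equiv k\bmod 4$. Then

$$Y(b,1)\ge0,\qquad Y(b,2)\ge Y(b,3)\ge\dots\ge Y(b,\kappa),\qquad \sum_eY(b,e)=F_b\ge0 .$$

So the partial sums $\sum_{e\le f}Y(b,e)$, for $1\le f\le\kappa$, form a concave sequence with nonnegative ends. They are therefore all nonnegative. For $f=M(b,k)\ge2$ we get

$$F_k=\sum_{e\le f}Y(b,e)+\sum_{e>f}Y(k,e)\ge0,$$

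because the last sum involves neither $Y_1$ nor $Y_3$.

**Lemma 4** *The feasible vectors are exactly the vectors $\boldsymbol y(\boldsymbol x)$ with $\boldsymbol x\in C(A)$.*

### 3.2 Keys and trees

We use $J=2K$ tokens. Tokens $2k$ and $2k+1$ are marked wherever the index $k$ is marked.

Each instruction of type $c$ becomes one bare site $t$ with

$$t\equiv2(K-c)-1 \pmod{4K}.\tag{7}$$

Each zone becomes a run of at least $J$ sites with clusters. We choose the shortest runs that satisfy (7), and extend the last run until $L+J+1$ is a power of two. Then $L=O(K^2)$.

Let $N$ be the least power of two with $N\ge m^2$. Let $t^*$ be the first site of the zone between Steps 1 and 2. The clusters have

- $N$ keys at the sites $1,2,L-1,L$;
- $N+1$ keys at the site $t^*$;
- $2N$ keys at all other sites that are not bare.

The five sites in the first two items are called *pinned*. For each cluster we fix one of the trees in (T2).

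For $j+1\le t\le L-J+1+j$, let $\Gamma(j,t)$ be the following configuration: token $j$ is at site $t$, the earlier tokens are packed at the left end, and the later tokens are packed at the right end. For each $j$, every zone contains such a site $t$. For $0\le j\le J$, let $\Pi(j)$ have $j$ tokens packed at the left end and the others at the right end.

The set $\mathcal S$ consists of the following trees. A spacer whose position is not specified is put as far left as possible.

- **(a)** The standard tree of $\Gamma(j,t)$, whenever $t$ lies in a zone where token $j$ is marked.
- **(b)** For each site $t$, the two trees of (T1), using one of $\Pi(0),\Pi(J)$ that leaves $t$ unoccupied.
- **(c)** For each cluster, the standard tree of $\Pi(0)$ with the tree of that cluster replaced by each tree of (T2).
- **(d)** For each pinned site $t$, the two trees of (T3) in the configuration $\Pi(j)$. For $t=1,2,L-1,L$ we take $j=0,1,J-1,J$, respectively. For $t^*$ we take $j\in\{0,1\}$ with $t^*+j$ odd.

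In every case of (d) the site is unoccupied, and $t+j$ is odd because $L+J$ is odd. The number $n$ of keys and the size of $\mathcal S$ are both $O(K^6)$.

### 3.3 Computation of the cell

#### 3.3.1 From the cell to the cone

Let $\boldsymbol w\in R(\mathcal S)$, so that all trees of $\mathcal S$ tie. By (b) we have $p_{2t-1}=p_{2t}=v_t$, and Lemma 3 applies. By (c) the weights within each cluster are equal. So (d) gives

$$q_t=\tfrac{N}{N+1}v_t\quad(t=1,2,L-1,L),\qquad q_{t^*}=\tfrac{N+1}{N+2}v_{t^*}.\tag{8}$$

We claim that $v$ and $q$ are constant on each zone. Let $t-1$ and $t$ be in the same zone. If $3\le t\le L-1$, then (a) gives $\Delta_j(t)=\Delta_{j+1}(t)=0$, where $j=J-2$ in the last zone and $j=0$ elsewhere. Exactly one of $\rho(t+j)$ and $\rho(t+j+1)$ equals $1$. So (4) yields $v_{t-1}=v_t$ and $q_{t-1}=q_t$.

For $t=2$ and $t=L$, use $j=0$ and $j=J-1$, respectively. Then $\Delta_j(t)=0$ and (8) give

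$$(v_{t-1}-v_t)\left(\rho(t+j)+\tfrac N{N+1}\right)=0,$$

which completes the proof of the claim.

Now consider the bare site $t=2i-1$ of an instruction of type $c$. By (7), $i\equiv K-c \bmod 2K$. Hence $\nu(i+k)=M(c,k)$ for $0\le k<K$. Put

$$y=v_{t-1}-v_t,\qquad y'=v_t-v_{t+1},\qquad s=q_{t+1}-q_{t-1}.$$

From (4),

$$D_j(t+1)-D_j(t-1)=\begin{cases}y+(2+M(c,k))\,y'-s& (j=2k),\\ (2+M(c,k))\,y+y'-s&(j=2k+1).\end{cases}$$

By (a), both expressions vanish for $k=0$, and $M(c,0)=0$. Thus $y'=y$ and $s=3y$. For general $k$, both expressions therefore equal $M(c,k)\,y$.

We take $y$ as the amount of the instruction. At every site $t$ of a zone we then have

$$D_{2k}(t)=D_{2k+1}(t)=F_k,\qquad v_t=v_1-2\sum_cY_c,\qquad q_t=q_1+3\sum_cY_c .\tag{9}$$

At a bare site, $v_t$ is the mean of $v_{t-1}$ and $v_{t+1}$.

The configuration $\Gamma(j,t)$ costs $D_j(t)$ more than $\Gamma(j,j+1)$, which is optimal by (a). So $F_k\ge0$ in every zone, with equality at the marks. By Lemma 4, the amounts are $\boldsymbol y(\boldsymbol x)$ for some $\boldsymbol x\in C(A)$.

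At $t^*$ we have $\sum_cY_c=X$. Thus (8) gives

$$q_1=\tfrac N{N+1}v_1,\qquad q_1+3X=\tfrac{N+1}{N+2}(v_1-2X),$$

whose unique solution is

$$v_1=(N+1)(5N+8)X,\qquad q_1=N(5N+8)X.\tag{10}$$

Every weight is now determined as a linear function of $\boldsymbol x$. We write $\boldsymbol w=\boldsymbol w(\boldsymbol x)$. This map is injective, because each $x_i$ is the difference of two main weights.

#### 3.3.2 From the cone to the cell

Let $\boldsymbol x\in C(A)$ be nonzero, so $X>0$, and consider $\boldsymbol w(\boldsymbol x)$. By (6), (9) and (10), all weights are positive.

Condition (2) holds with equality at the pinned sites, by (8). At every other cluster, since $N\ge4$,

$$v_t-q_t\ge(5N-2)X\ge\frac{N(5N+8)+6}{2N}X\ge r_t .$$

Condition (3) holds with $u=v_1$, $\delta=4X$ and $\bar q=q_1+6X$, because $u-\bar q=(5N+2)X>4m^2X$. So some standard tree is optimal.

The computation leading to (9) applies to $\boldsymbol w(\boldsymbol x)$. By Lemma 4, $D_j(t)\ge0$ at every site of a zone, with equality where token $j$ is marked. At a bare site, the amount satisfies $|y|\le X$, and $\rho(t+j)\le m$. Hence

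$$D_j(t)\ge D_j(t-1)-mX+q_1>0.$$

By Lemma 3, every standard tree costs at least $E_0$. In the configurations used in $\mathcal S$, every token is in a zone where it is marked, so they cost exactly $E_0$. The modifications in (b), (c) and (d) preserve the cost. Hence $\boldsymbol w(\boldsymbol x)\in R(\mathcal S)$, and this is trivial for $\boldsymbol x=\boldsymbol 0$. We have proved the main theorem.

**Theorem 1** *For every pointed rational polyhedral cone $C$ there are an integer $n$ and a set $\mathcal S$ of BSTs with $n$ nodes such that $\bigcap_{T\in\mathcal S}R(T)$ is the image of $C$ under an injective rational linear map. Every nonzero weight in this intersection is positive. The set $\mathcal S$ can be computed in polynomial time from a system of inequalities for $C$ written in binary.*

### 3.4 Polytopes, facets and linear programming

For $n\ge3$ the polytope $\mathrm{conv}(\mathcal L_n)$ has dimension $n$. For $n=3$ this is checked on the five level vectors. In general, any three consecutive keys can form a subtree, so a real weight for which all trees tie vanishes on each such triple.

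Let $C\neq\{\boldsymbol 0\}$ in Theorem 1, and let $G$ be the smallest face of $\mathrm{conv}(\mathcal L_n)$ that contains the level vectors of $\mathcal S$. Its inner normal cone $\mathcal N$ is pointed and meets the nonnegative orthant in $R(\mathcal S)$.

In fact $\mathcal N=R(\mathcal S)$. Otherwise a segment in $\mathcal N$ starting at a positive weight would leave the orthant. By Theorem 1 it could do so only at the origin, and $\mathcal N$ would contain a line.

The faces of $\mathcal N$ correspond, in reverse order, to the faces containing $G$. We apply this to the cones over a polytope and over its polar.

**Corollary 1** *Every rational polytope $P$ is projectively equivalent to the set of probability distributions for which certain BSTs are all optimal. Also, for some $n$ and some face $G$ of $\mathrm{conv}(\mathcal L_n)$, the faces containing $G$ form a lattice isomorphic to the face lattice of $P$.*

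If $C$ is a ray, then $G$ is a facet. Take the ray $x_2=2^bx_1\ge0$, for which $n=b^{O(1)}$. Both $x_1$ and $x_2$ are differences of weights. So every nonzero integer weight on this ray has an entry of at least $2^b$.

**Corollary 2** *There is $\varepsilon>0$ such that, for infinitely many $n$, some facet of $\mathrm{conv}(\mathcal L_n)$ has a positive primitive integer normal with an entry of at least $2^{n^\varepsilon}$.*

Finally, consider deciding whether given trees are simultaneously optimal for a positive weight. Introduce variables $w_i\ge1$ and $f(i,j)$, with $f=0$ on empty intervals. Require

$$f(i,j)\le f(i,k-1)+f(k+1,j)+w_i+\dots+w_j-w_k\qquad(i\le k\le j),$$

and $E(T,\boldsymbol w)\le f(1,n)$ for each given $T$. For fixed $\boldsymbol w$, the largest value of $f(1,n)$ allowed by the displayed constraints is the optimal cost. So the problem is a linear program of polynomial size.

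For hardness we use the standard encoding of a Boolean circuit by inequalities (cf. [5]). Take a variable $x_0$, and a variable $0\le x_g\le x_0$ for each gate $g$.

- An input is set to $0$ or $x_0$, according to its value.
- A NOT gate with input $a$ satisfies $x_g=x_0-x_a$.
- An AND gate with distinct inputs $a,b$ satisfies $x_a+x_b-x_0\le x_g\le\min(x_a,x_b)$.
- The output is set to $x_0$.

The resulting cone $C(A)$ is nonzero exactly when the circuit outputs true. All counters and levels in Sections 3.1 and 3.2 are polynomially bounded, and the level vectors of $\mathcal S$ can be written in logarithmic space.

**Corollary 3** *Deciding whether a list of BSTs, given by their level vectors, is simultaneously optimal for some positive weight is P-complete under logarithmic-space reductions.*

## 4 Relation with Convex Hull and Parametric Shortest Paths

In this section we use $J=K=2^\kappa$ tokens, where $K$ is large, and $M$ is defined as in Section 3.1. We keep $p_{2t-1}=p_{2t}=v_t$ in both constructions.

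### 4.1 Gates

Let $B\ge2K$ be a multiple of $K$. A *gate ending at $B$* consists of bare sites $B-K+1,\dots,B-1$, between two clusters of the same weight $q$. Put $y_c=v_{B-c-1}-v_{B-c}$ for $0\le c<K$. By (4), token $j$ pays the *toll*

$$b_j=D_j(B)-D_j(B-K)=\sum_c\rho(B-c+j)\,y_c .$$

The matrix of this system is the sum of $M$, the all-ones matrix, and $\nu(B)-\kappa\ge0$ times the identity. Its eigenvalues are at least $1$. So $\boldsymbol y$ is a linear function of $\boldsymbol b$, and $\|\boldsymbol y\|_1\le\sqrt K\,\|\boldsymbol b\|_2\le K\|\boldsymbol b\|_\infty$.

**Lemma 5** *A gate can realize any toll vector $\boldsymbol b$, with differences of main weights that are linear in $\boldsymbol b$. Across the gate the main weights vary by at most $K\|\boldsymbol b\|_\infty$. At its bare sites, $D_j(t)\ge D_j(B-K)+q-hK\|\boldsymbol b\|_\infty$.*

### 4.2 Number of facets

#### 4.2.1 Upper bound

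We use the volume argument of Bárány for $0/1$-polytopes (see [15]). An inorder traversal passes each edge at most twice, so

$$l_1+\sum_{i<n}|l_{i+1}-l_i|\le2n .$$

After a unimodular change of coordinates, $\mathrm{conv}(\mathcal L_n)$ thus lies in an $\ell_1$-ball of volume $(4n)^n/n!$. A lattice simplex has volume at least $1/n!$. So a triangulation on the level vectors has at most $(4n)^n$ simplices of dimension $n$, and the polytope has at most $2^{n+1}(4n)^n$ faces.

To compute the hull, start from $n+1$ affinely independent level vectors. Insert the others one at a time, joining each to the boundary simplices visible from it. The same bound holds at every stage, and $|\mathcal L_n|\le4^n$. The total time is $2^{O(n\log n)}$.

#### 4.2.2 Lower bound

We make the best subsets of sites of every size tie with one another. Ties of this kind also underlie the $0/1$-polytopes with many facets of Castillo and Ferroni [2].

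We first need small clusters whose proportions are forced. Let $P_0$ be one key of weight $1$. If $P_a$ has total weight $q$ and largest weight $r$, form $P_{a+1}$ by adding a key of weight $q+r$ at each end.

By Lemma 1, either new key can be the root of an optimal tree, with any optimal tree of $P_a$ at the bottom. If that tree of $P_a$ has a heaviest key at its root, the lift is optimal as well. By induction and the computations in (T1) and (T3), a real weight for which all optimal trees of $P_a$ tie is a multiple of the weight of $P_a$.

Let $\theta_a=q/(q+r)$ for $P_a$. Then $\theta_0=1/2$ and $\theta_{a+1}=(\theta_a+2)/(\theta_a+3)$. So $\theta_a$ increases strictly to $\theta=\sqrt3-1$, and $\theta-\theta_a\le9^{-a}$.

Let $V=\lfloor\sqrt K\rfloor$ and $L=3K-1$. Sites $1,\dots,K$ form the *window*, where $v_t=1$. It is followed by a gate ending at $2K$. The last $K$ sites form the *store*, on which $v_t$ is constant.

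Give each even site $t\in[6,K-2]$ a label $\pi(t)\in\{V+1,\dots,2V\}$ and a cluster of total weight $\theta_{\pi(t)}$. The first $V$ of these sites receive the $V$ labels in order. Their clusters are scaled copies of $P_{\pi(t)}$, for which we fix optimal trees with a heaviest key at the root. The other $K/2-3-V$ labels are arbitrary.

All unlabeled sites of the window and the store have clusters of weight $\theta$. Every cluster other than the $V$ copies consists of three equal keys, arranged as a perfect tree. The number $n$ of keys is at most $17K$, and the layout does not depend on $\pi$.

Let $q_{(0)}\ge\dots\ge q_{(K-1)}$ be the sorted cluster weights of the window. Choose the tolls $b_j=\theta-q_{(j)}\in[0,9^{-V}]$. This defines a weight $\boldsymbol w_\pi$. For large $K$, conditions (2) and (3) hold by Lemma 5 and $4\theta/3<1$, with equality in (2) at the $V$ copies.

We have $D_j(t)=\theta-q_t$ in the window and $D_j(t)=b_j$ in the store. At a bare site, $D_j(t)\ge1/2>\sum_jb_j$. So, by Lemma 3, the optimal cost is $E_0+\sum_jb_j$. It is attained whenever, for some $0\le a\le K$, the first $a$ tokens occupy $a$ heaviest sites of the window and the rest are in the store.

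Let $\mathcal N_\pi$ be the inner normal cone of the face on which $\boldsymbol w_\pi$ is minimized. Take any $\boldsymbol w\in\mathcal N_\pi$. All trees optimal for $\boldsymbol w_\pi$ tie under $\boldsymbol w$, and the symbols $v_t,q_t$ now refer to $\boldsymbol w$. Every site is unoccupied in some optimal configuration, so (T1) shows that $v_t$ is well defined.

Let $t$ be labeled, and let $j\in\{0,1,2\}$. With $j$ tokens at the left end and the later tokens in the store, token $j$ can be at either $t-1$ or $t+1$. Hence

$$(v_{t-1}-v_t)\rho(t+j)+(v_t-v_{t+1})\rho(t+j+1)=q_{t+1}-q_{t-1}.$$

Since $t$ is even and $\rho(t)\ne\rho(t+2)$, the cases $j=0,2$ give $v_{t-1}=v_t$. The case $j=1$ then gives $v_t=v_{t+1}$. So $v_5,\dots,v_{K-1}$ have a common value $u$.

Apply (T3) with one token at site $1$ and the others in the store. It shows that the copy of $P_a$ has total weight $\theta_au$.

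Next, let $t$ and $t'$ have the same label. Occupy all window sites that are heavier under $\boldsymbol w_\pi$, together with either $t$ or $t'$, and put the other tokens in the store. Both configurations are optimal. They differ only in a range where $v$ is constant, so (4) gives $q_t=q_{t'}$. Therefore, on the whole cone $\mathcal N_\pi$,

$$q_t=\theta_{\pi(t)}\,u\qquad\text{for every labeled }t .$$

This cone is pointed and contains $\boldsymbol w_\pi$. So one of its extreme rays has $u>0$. That ray is the normal of a facet, and the ratios $q_t/u$ determine $\pi$. We obtain at least

$$V^{K/2-3-V}=2^{\Omega(n\log n)}$$

facets. The bound extends to all large $n$, because the trees whose root is the last key span a facet of $\mathrm{conv}(\mathcal L_{n+1})$ isomorphic to $\mathrm{conv}(\mathcal L_n)$.

**Theorem 2** *The number of facets and the number of faces of $\mathrm{conv}(\mathcal L_n)$ are both $2^{\Theta(n\log n)}$. The convex hull can be computed in $2^{O(n\log n)}$ time.*

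### 4.3 Segments in the weight space

Let $\boldsymbol w(\tau)\ge\boldsymbol 0$ be affine in $\tau$ on a closed interval. The least number of optimal regions that cover this segment is the number of linear pieces of the concave function $\min_TE(T,\boldsymbol w(\tau))$.

#### 4.3.1 Lower bound

Take $K$ gates, ending at $2K,4K,\dots,2K^2$. Every other site holds a single key of weight $1/3$. Extend the last run to at least $K$ sites, so that $L+K+1$ is a power of two. Then $n=O(K^2)$.

Let $v_1=1$, and let $v$ be constant outside the gates. At the $z$th gate, give token $j$ the toll $\varepsilon b_{j,z}(\tau)$, where the $b_{j,z}$ are arbitrary affine functions. By Lemma 5 the weights are affine in $\tau$. On a bounded interval of $\tau$ and for small $\varepsilon>0$, conditions (2) and (3) hold and no optimal configuration uses a bare site.

Consider the set of pairs $(j,z)$ such that token $j$ has passed gate $z$. It is closed under increasing $j$ and decreasing $z$, so it is an order ideal of a product of two chains of size $K$. Every ideal occurs, because each run has room for all tokens. By Lemma 3, the optimal cost is an affine function plus

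$$\varepsilon\min_{I\text{ ideal}}\ \sum_{(j,z)\in I}b_{j,z}(\tau).\tag{11}$$

Gajjar and Radhakrishnan [6, Theorem 1 and Section 1.1] construct plane acyclic digraphs with $k$ vertices, terminals $s,t$ on a common face, and edge lengths affine in $\tau$. In these graphs the shortest $s$–$t$ distance has $k^{\Omega(\log k)}$ linear pieces. Keep only the vertices and edges on $s$–$t$ paths, and take the common face as the outer face. The result is a planar $st$-graph with $O(k)$ faces.

We use two standard facts about such graphs (see [4, Chapter 4]).

- The dual graph, with the outer face split into a left and a right part, is again a planar $st$-graph. The $s$–$t$ paths correspond to the ideals of its reachability order on the bounded faces, by taking the faces to the left of the path.
- The reachability order of a planar $st$-graph is the intersection of two linear orders.

Give each bounded face the length of its right boundary minus that of its left boundary. The length of a path is then the length of the leftmost path plus the sum over its ideal.

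By the second fact, the bounded faces form an induced subposet of a product of two chains of size $K=O(k)$. Use their values as the $b_{j,z}$, and set the other $b_{j,z}$ to zero. The ideals of the product restrict to exactly the ideals of the subposet. So, on an interval containing all breakpoints, (11) has $k^{\Omega(\log k)}=n^{\Omega(\log n)}$ pieces. Other values of $n$ are reached by appending very heavy keys, each of which adds an affine function to the optimal cost.

#### 4.3.2 Upper bound

We follow the halving argument of Gusfield [8]; see [9] for its use with arithmetic circuits.

Let $H\subseteq I$ be intervals of keys, and write $w(I)$ for the total weight of $I$. Let $f(I,H)$ be the least cost of a BST on $I\setminus H$ when the external node at the place of $H$ has weight $w(H)$. Its *size* is $|I\setminus H|$, and we write $f(I)=f(I,\emptyset)$. Let $\beta(s)$ be the largest number of pieces of such a function of size at most $s$. A sum or a minimum of concave piecewise linear functions has at most as many pieces as the functions have together.

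In an optimal tree for $f(I)$ with $|I|=s$, let $k$ be the lowest node whose subtree $I'$ has more than $s/2$ keys. Let $I_1,I_2$ be the intervals of its two subtrees. Then

$$f(I)=\min\,\bigl[f(I,I')+w(I')-w_k+f(I_1)+f(I_2)\bigr].$$

The minimum is over at most $n^3$ choices of $(I',k)$ in which all three subproblems have size at most $s/2$. So $f(I)$ has at most $3n^3\beta(\lfloor s/2\rfloor)$ pieces.

For $f(I,H)$ with $H\ne\emptyset$, choose the lowest such node on the path to $H$. The same decomposition gives two subproblems of size at most $s/2$, and one ordinary problem $f(I_1)$ or $f(I_2)$ of size at most $s$. Hence $\beta(s)\le5n^6\beta(\lfloor s/2\rfloor)$. Since $\beta(0)=1$, we get $\beta(n)=n^{O(\log n)}$.

**Theorem 3** *Every line segment of nonnegative weights on $n$ keys is covered by $n^{O(\log n)}$ optimal regions. Some segments of positive weights require $n^{\Omega(\log n)}$ regions.*

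## 5 Conclusion

Up to linear isomorphism, the intersections of optimal regions are exactly the pointed rational polyhedral cones, and polynomially many keys suffice to realize each one. The convex hull of the level vectors has $2^{\Theta(n\log n)}$ facets. A segment of weights needs $n^{\Theta(\log n)}$ optimal trees in the worst case.

Theorem 1 and Corollary 3 use polynomially many trees. They do not give the criterion for adjacency of two regions asked for in [13], and we do not know whether a bounded number of trees already suffices for universality. The constants in the exponents of Theorems 2 and 3 also remain to be determined.

## References

[1] L. J. Billera, A. Sarangarajan: All 0-1 polytopes are traveling salesman polytopes, *Combinatorica*, Vol. 16, 1996.

[2] F. Castillo, L. Ferroni: Almost factorial many facets for 0/1-polytopes, arXiv:2608.27247, 2026.

[3] J. A. De Loera, S. Onn: All linear and integer programs are slim 3-way transportation programs, *SIAM Journal on Optimization*, Vol. 17, 2006.

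[4] G. Di Battista, P. Eades, R. Tamassia, I. G. Tollis: *Graph Drawing: Algorithms for the Visualization of Graphs*, Prentice Hall, 1999.

[5] D. Dobkin, R. J. Lipton, S. Reiss: Linear programming is log-space hard for P, *Information Processing Letters*, Vol. 8, 1979.

[6] K. Gajjar, J. Radhakrishnan: Parametric shortest paths in planar graphs, *Proceedings of FOCS*, 2019; arXiv:1811.05115.

[7] E. N. Gilbert, E. F. Moore: Variable-length binary encodings, *Bell System Technical Journal*, Vol. 38, 1959.

[8] D. Gusfield: *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[9] P. Hrubeš, A. Yehudayoff: Shadows of Newton polytopes, *Proceedings of the Computational Complexity Conference*, 2021.

[10] M. Klawe, B. Mumey: Upper and lower bounds on constructing alphabetic binary trees, *SIAM Journal on Discrete Mathematics*, Vol. 8, 1995.

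[11] D. E. Knuth: Optimum binary search trees, *Acta Informatica*, Vol. 1, 1971.

[12] J.-F. Maurras, T. H. Nguyen, V. H. Nguyen: On the linear description of the Huffman trees polytope, *Discrete Applied Mathematics*, Vol. 164, 2014.

[13] K. Onishi, M. Hoshi: Optimal Region for Binary Search Tree, Rotation and Polytope.

[14] Y. Sadeh, H. Kaplan, U. Zwick: Search trees on trees via LP, arXiv:2501.17563, 2025.

[15] G. M. Ziegler: Lectures on 0/1-polytopes, in *Polytopes: Combinatorics and Computation*, Birkhäuser, 2000.
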